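# APPROXIMATE COMMON FIXED POINTS OF NONEXPANSIVE SEMIGROUPS: AVERAGING METHODS HAVE A UNIFORM GEOMETRIC RATE EXACTLY IN BANACH SPACES OF NONTRIVIAL TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized averaging algorithm for nonexpansive semigroups with finitely many parameters and bounded orbits on convex subsets of a real Banach space. If the space has nontrivial Rademacher type, the mean square fixed point residual decays geometrically in the number of evaluations of the semigroup, where each evaluation is counted once whatever its time parameter. The rate depends only on the space. No uniform convexity, reflexivity, compactness, asymptotic regularity or modulus of continuity is assumed. Conversely, if the space has no nontrivial type, then no method using finitely many evaluations and affine combinations, with times and coefficients bounded in advance, has a better worst-case guarantee than returning its starting point. As a consequence of the first result, finitely many commuting nonexpansive self-mappings of a bounded convex set have common approximate fixed points in every space of nontrivial type.

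**Keywords.** Nonexpansive semigroup, Fixed point problem, Rademacher type, Randomized algorithm, Geometric rate.

## 1. Introduction

Let $X$ be a real Banach space and let $C$ be a nonempty convex subset of $X$. Let $S$ be either $[0,\infty)^d$ or $\{0,1,2,\dots\}^d$, where $d\ge1$. A family $\Gamma=\{T(s):s\in S\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$ for all $s,t\in S$;

(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$ for all $x,y\in C$ and $s\in S$;

(iii) $s\mapsto T(s)x$ is continuous for every $x\in C$.

The choice $S=[0,\infty)$ gives the usual one-parameter semigroups. The choice $S=\{0,1,\dots\}^d$ gives the products of $d$ commuting nonexpansive mappings. Put $S_\tau=S\cap[0,\tau]^d$. The common fixed points of $\Gamma$ are the zeros of the residual

$$\rho(x)=\sup_{h\in S_1}\|T(h)x-x\|.$$

Given $x_0\in C$ with $D:=\sup_{s\in S}\|T(s)x_0-x_0\|<\infty$, we study the problem

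$$\text{find } x\in C \text{ such that } \rho(x)\le\varepsilon. \tag{1.1}$$

Note that $\rho(x_0)\le D$, and that $D\le2\|x_0-x^*\|$ for any common fixed point $x^*$.

Bnouhachem [2] recently proposed an inertial method in Hilbert spaces for finding a common fixed point of a semigroup that also solves a generalized mixed equilibrium problem. One of its aims is to dispense with uniform asymptotic regularity. As in Shimizu and Takahashi [17], the semigroup enters through the means

$$\frac1t\int_0^tT(s)x\,ds. \tag{1.2}$$

These means have two limitations. Each involves a continuum of values of the semigroup. Moreover, their residual tends to zero only under geometric assumptions on the norm (see Example 5.1). The closest earlier result in this direction is due to Bruck [5]. He showed that nontrivial type is equivalent to a convex approximation property, and he used it to prove that ergodic means are approximate fixed points in *uniformly convex* spaces.

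Several other lines of work are relevant. Suzuki [18] obtained convergence without integrals on compact convex sets. Kohlenbach and Koutsoukou-Argyraki [11] gave explicit rates in general Banach spaces, which depend on a modulus of equicontinuity of the semigroup. Stochastic Mann and Halpern schemes have polynomial residual bounds under conditions on the noise [3, 15], and rates for random common fixed point schemes are known under regularity assumptions [16]. For unitary groups, averaging at random times suppresses nonzero frequencies geometrically, which is the principle of the rodeo algorithm [6, 7].

These results leave a basic question. *In which Banach spaces can (1.1) be solved, for all semigroups, with a number of evaluations that depends only on $D/\varepsilon$, and how many are needed?* We answer it for the averaging methods of Definition 2.4.

- If $X$ has nontrivial type, Algorithm 3.1 makes at most $8n$ evaluations and returns $x_n$ with $(\mathbb E\rho(x_n)^2)^{1/2}\le7\kappa^nD$. Here $\kappa<1$ depends only on $X$, and the algorithm does not depend on $X$ (Theorem 4.1).
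- If $X$ has no nontrivial type, no averaging method guarantees $\mathbb E\rho\le\theta D$ with $\theta<1$ (Theorem 4.4).
- If $X$ is infinite-dimensional and has nontrivial type, the order $\log(D/\varepsilon)$ is optimal among averaging methods (Theorem 4.4).

The main step is Lemma 3.5. It applies the law of large numbers once in the space and once in its dual, and it replaces the uniform convexity used in nonlinear ergodic theory. The use of tree-shaped configurations to contradict a geometric property of the space is inspired by Maurey's argument for isometries in superreflexive spaces, presented in [8].

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and order $S$ coordinatewise. Uniform distributions on subsets of $S$ refer to Lebesgue or counting measure, as appropriate.

**Definition 2.1.** A Banach space $Y$ has *type* $p\in[1,2]$ if there is a constant $K$ such that

$$\Big(\mathbb E\Big\|\sum_{i=1}^n\epsilon_iy_i\Big\|^2\Big)^{1/2}\le K\Big(\sum_{i=1}^n\|y_i\|^p\Big)^{1/p}$$

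for all $n$ and all $y_i\in Y$, where the $\epsilon_i$ are independent random signs. It has *nontrivial type* if it has some type $p>1$. The supremum of its types is denoted by $p_Y$.

Nontrivial type is equivalent to the B-convexity introduced by Beck [1]; see [14].

**Lemma 2.2.** *Let $Y$ be a real Banach space.*

(i) [9, 14] *If $Y$ has nontrivial type, then so do $Y^*$ and $L^2([0,1];Y)$.*

(ii) [12] *If $Y$ is infinite-dimensional and $p=p_Y$, then for every $n$ and $\epsilon>0$ there are $e_1,\dots,e_n\in Y$ such that $\|a\|_p\le\|\sum a_ie_i\|\le(1+\epsilon)\|a\|_p$ for all $a\in\mathbb R^n$.*

**Lemma 2.3.** *If $Y$ has nontrivial type, there are numbers $\beta_Y(n)\to0$ such that*

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\zeta_i\Big\|\le\beta_Y(n)$$

*whenever the $\zeta_i$ are independent, symmetric, finitely valued random vectors with $\|\zeta_i\|\le1$.*

*Proof.* Multiplying the $\zeta_i$ by independent signs does not change their joint law. Conditioning on the $\zeta_i$ gives the claim with $\beta_Y(n)=Kn^{1/p-1}$. □

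**Definition 2.4.** An *averaging method of cost $N$* sets $w_0=x_0$, computes $w_i=T(s_i)z_i$ for $i\in[N]$, and returns $z_{N+1}$. Each $z_i\in C$ is an affine combination of $w_0,\dots,w_{i-1}$. The times and coefficients may be random and may depend on the semigroup in any way, but they must be bounded by a constant that depends only on the method.

The definition covers Mann and Ishikawa steps, Halpern steps anchored at $x_0$, inertial extrapolation with bounded parameters, and quadrature or Monte Carlo versions of (1.2).

## 3. Main Result

We propose the following algorithm for (1.1). It moves a small population of points along the semigroup for a random time and then replaces each point by the mean of a random resample. All random choices are independent.

**Algorithm 3.1.**

**Step 0.** Given $n\ge1$ and $x_0\in C$, let $m_j-1$ be the exponent of $2$ in $j$, so that $(m_j)=(1,2,1,3,1,2,1,4,\dots)$. Put

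$$\tau_n=d+1,\qquad \tau_{j-1}=(4d+1)m_j\tau_j\quad(j=n,\dots,1).$$

Set $j=1$.

**Step 1.** Put $m=m_j$ and $\tau=\tau_j$. Draw $s_1,\dots,s_m,t_1,\dots,t_m$ uniformly from

$$Q=S\cap[\tau,(4d+1)\tau)^d.$$

Draw indices $J(r,i,a)$, for $r,i,a\in[m]$, uniformly from $[m]$.

**Step 2.** Compute $y_{0,i}=T(s_1+\dots+s_i)x_{j-1}$ for $i\in[m]$.

**Step 3.** For $r=1,\dots,m$ compute

$$y_{r,i}=\frac1m\sum_{a=1}^mT(t_r)\,y_{r-1,J(r,i,a)},\qquad i\in[m].$$

**Step 4.** Put $x_j=y_{m,1}$. If $j=n$, stop. Otherwise increase $j$ by one and go to Step 1.

**Remark 3.2.** Iteration $j$ needs $m_j^2+m_j$ evaluations. At most $n2^{1-m}$ indices $j\le n$ have $m_j\ge m$. The total number of evaluations is therefore at most

$$n\sum_{m\ge1}2m\,2^{1-m}=8n.$$

Likewise $\sum_{j\le n} m_j\le2n$, so $\prod_{j\le n} m_j\le2^n$, and every time used has coordinates at most $(d+1)(8d+2)^n$. Hence the algorithm is an averaging method.

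We call Steps 1–4 a *pass with parameters $(m,\tau)$*, where $m,\tau$ are positive integers. Its input is denoted by $x$ and its output by $x^+$. The first lemma shows that a pass does no harm.

**Lemma 3.3.** *Suppose that*

$$\|T(s)x-x\|\le\Delta\quad\text{for all } s\in S_{(4d+1)m\tau}. \tag{3.1}$$

*Fix $h\in S_\tau$ and put $R_r(i,i')=\|T(h)y_{r,i}-y_{r,i'}\|$. For every outcome of the random choices, $R_0(i,i')\le\Delta$ and*

$$R_r(i,i')\le\frac1{m^2}\sum_{a,a'=1}^mR_{r-1}\big(J(r,i,a),J(r,i',a')\big). \tag{3.2}$$

*In particular, all $R_r(i,i')$ are at most $\Delta$, and $\|T(h)x^+-x^+\|\le\Delta$.*

*Proof.* Put $\sigma_i=s_1+\dots+s_i$. Every element of $Q$ is at least $h$. Hence $\sigma_i+h$ and $\sigma_{i'}$ are comparable, and the larger minus the smaller belongs to $S_{(4d+1)m\tau}$. Nonexpansiveness and (3.1) give $R_0(i,i')\le\Delta$.

Since $t_r\ge h$, for every $y\in C$ we have

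$$\begin{aligned}\|T(h)y_{r,i}-T(t_r)y\|&\le\|y_{r,i}-T(t_r-h)y\|\\&\le\frac1m\sum_a\|T(t_r)y_{r-1,J(r,i,a)}-T(t_r-h)y\|\\&\le\frac1m\sum_a\|T(h)y_{r-1,J(r,i,a)}-y\|.\end{aligned}$$

Take $y=y_{r-1,J(r,i',a')}$ and average over $a'$ to obtain (3.2). □

To prove a strict improvement we need a notation for nested averages. Fix an integer $L\ge1$. *Expressions* are defined recursively.

- Every $i\in[L]$ is an expression, called a *source*. It is born at time $0$.
- Let $E_1,\dots,E_\nu$ be expressions born before time $r\in[L]$, with repetitions allowed. Then $[E_1,\dots,E_\nu]_r$ is an expression born at time $r$. We call $r$ its *merging time* and $\nu$ its *arity*.

Two expressions are *disjoint* if no source and no merging time occurs in both.

Now let $u_1,\dots,u_L$ be points of a convex set, and let $T_1,\dots,T_L$ be nonexpansive self-mappings of that set. Each expression $E$ has a value $E(l)$ at every integer time $l$ from its birth to $L$. At birth, the source $i$ has value $u_i$, and $[E_1,\dots,E_\nu]_r$ has value $\frac1\nu\sum_aE_a(r)$. After birth,

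$$E(l)=T_l\,E(l-1).$$

Let $\delta(E,E')$ be the maximum of $\|E(l)-E'(l)\|$ over the times at which both values exist. By nonexpansiveness, it is attained at the first such time.

**Lemma 3.4.** *Let $E=[E_1,\dots,E_\nu]_r$.*

(i) *If $E'$ is born no later than $r$, then $\delta(E,E')\le\frac1\nu\sum_a\delta(E_a,E')$.*

(ii) *If $E'=[E_1',\dots,E_\nu']_r$, then $\delta(E,E')\le\frac1\nu\sum_a\delta(E_a,E'_a)$.*

(iii) *If $\|u_i-u_{i'}\|\le\Delta$ for all $i,i'$, then $\delta\le\Delta$ for every pair of expressions.*

*Proof.* For (i) and (ii), use convexity of the norm at time $r$. Assertion (iii) holds for two sources. In general it follows by induction on the total size of the two expressions, applying (i) to one that is born last. □

The next lemma is the core of the paper. It says that the bound in (iii) can be improved for some disjoint pair.

**Lemma 3.5.** *Let $Y$ have nontrivial type. There exist $L$, $\eta\in(0,1)$ and a finite set $\mathcal P$ of disjoint pairs $(A,Z)$ of expressions, with $Z$ born at time $L$, that have the following property. For every convex subset of $Y$, all nonexpansive self-mappings $T_1,\dots,T_L$ of it, and all points $u_1,\dots,u_L$ in it with mutual distances at most $\Delta$, some $(A,Z)\in\mathcal P$ satisfies*

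$$\|A(L)-Z(L)\|\le(1-\eta)\Delta. \tag{3.3}$$

*Proof.* If $\Delta=0$, every pair satisfies (3.3) by Lemma 3.4(iii). By scaling we may therefore assume $\Delta=1$.

*Step 1: parameters.* By Lemma 2.2(i), we can choose $k$ with $\beta_{Y^*}(k)\le1/8$. Choose integers $n_k,n_{k-1},\dots,n_0\ge4$, in this order, so that

$$\beta_Y(n_{j-1})\le\frac{\lambda_j^2}{32k}\quad(1\le j\le k),\qquad\text{where }\lambda_j=\frac1{n_jn_{j+1}\cdots n_k}.$$

Since $\lambda_j$ increases with $j$,

$$\sum_{i=0}^{j-1}\beta_Y(n_i)\le\frac{\lambda_j^2}{32}\qquad(1\le j\le k). \tag{3.4}$$

Choose an integer $q\ge64\lambda_1^{-2}\sum_{j=0}^kn_j^2$, and put $L=kq+1$ and $\eta=\lambda_1^2/16$.

Take independent random *labels* $r_{j,i}$ for $0\le j\le k$ and $i\in[n_j]$. The labels $r_{0,i}$ are uniform on $[q]$ and serve as sources. For $j\ge1$, the labels $r_{j,i}$ are uniform on $\{(j-1)q+1,\dots,jq\}$ and serve as merging times. Define

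$$B_{0,i}=r_{0,i},\qquad B_{j,i}=[B_{j-1,1},\dots,B_{j-1,n_{j-1}}]_{r_{j,i}}.$$

In Steps 2 and 3 the labels are fixed.

*Step 2: interpolation between expressions.* Let $P=[n_k]\times\dots\times[n_0]$, with the lexicographic order and the uniform probability $\mu$. Write its elements as $\alpha=(\alpha_k,\dots,\alpha_0)$. A prefix $v=(\alpha_k,\dots,\alpha_j)$ is called a *block of level $j$*. We identify it with the set of its extensions, which is an interval of $P$ of measure $\lambda_j$.

For $G\subset P$ define expressions $E_v^G$ as follows. At level $0$, let $E^G_\alpha$ be the source $r_{0,\alpha_0}$ if $\alpha\in G$, and the source $L$ otherwise. For $v=(\alpha_k,\dots,\alpha_j)$ with $j\ge1$, let

$$E_v^G=[E^G_{(v,1)},\dots,E^G_{(v,n_{j-1})}]_{r_{j,\alpha_j}}.$$

Thus $E_v^P=B_{j,\alpha_j}$. Put

$$F(G)=\frac1{n_k}\sum_{i=1}^{n_k}E^G_{(i)}(L).$$

Induction on the level, using Lemma 3.4(ii), gives

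$$\delta(E_v^G,E_v^{G'})\le\frac{\mu(v\cap(G\triangle G'))}{\mu(v)},\qquad\|F(G)-F(G')\|\le\mu(G\triangle G'). \tag{3.5}$$

For $w=(j,i)$ with $j\in[k]$ and $i\in[n_j]$, put

$$b_w=B_{j,i}(L),\qquad P_w=\{\alpha\in P:\alpha_j=i\}.$$

All merging times of levels above $j$ come after the birth of $B_{j,i}$. Repeated use of Lemma 3.4(i) therefore gives

$$\|b_w-F(G)\|\le\sum_{v\text{ of level }j}\lambda_j\,\delta(E_v^G,B_{j,i}).$$

If $v\subset P_w$, then $B_{j,i}=E_v^P$, and the summand is at most $\mu(v\setminus G)$ by (3.5). Every other summand is at most $\mu(v)$. Consequently

$$\|b_w-F(G)\|\le1-\mu(G\cap P_w). \tag{3.6}$$

*Step 3: the law of large numbers in $Y^*$.* Let $\mathcal G_j$ consist of the initial segments of $P$ that are unions of blocks of level $j$, including $\emptyset$ and $P$. It has $1+1/\lambda_j\le2/\lambda_j$ members. For $w=(j,i)$ define

$$z_w=\frac1{|\mathcal G_j|}\sum_{G\in\mathcal G_j}F(G\setminus P_w),\qquad\gamma_w=1-\|b_w-z_w\|\ge0,$$

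and let $\bar\gamma_j=\frac1{n_j}\sum_i\gamma_{j,i}$. We claim that

$$\frac1k\sum_{j=1}^k\frac{\bar\gamma_j}{\lambda_j^2}\ge\frac18. \tag{3.7}$$

Choose $f_w\in Y^*$ with $\|f_w\|\le1$ and $f_w(b_w-z_w)=\|b_w-z_w\|$. Put

$$g_w(G)=1-f_w(b_w-F(G)).$$

By (3.6), the numbers $g_w(G\setminus P_w)$, $G\in\mathcal G_j$, are nonnegative. Their mean is $\gamma_w$, so each is at most $2\gamma_w/\lambda_j$. Together with (3.5) and (3.6), this yields

$$\mu(G\cap P_w)\le g_w(G)\le\mu(G\cap P_w)+\frac{2\gamma_w}{\lambda_j}\qquad(G\in\mathcal G_j). \tag{3.8}$$

For $\alpha\in P$, let $G_\alpha$ be the set of its strict predecessors, and put

$$\xi_\alpha=\frac{F(G_\alpha\cup\{\alpha\})-F(G_\alpha)}{\lambda_0}.$$

Then $\|\xi_\alpha\|\le1$ by (3.5). Let $v\subset P_w$ be a block of level $j$, and let $G$ be the initial segment that precedes it. By telescoping and (3.8),

$$\int_vf_w(\xi_\alpha)\,d\mu(\alpha)=g_w(G\cup v)-g_w(G)\ge\lambda_j-\frac{2\gamma_w}{\lambda_j}.$$

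Summing over all $1/\lambda_j$ blocks of level $j$ gives

$$\int_Pf_{j,\alpha_j}(\xi_\alpha)\,d\mu(\alpha)\ge1-\frac{2\bar\gamma_j}{\lambda_j^2}. \tag{3.9}$$

For a fixed $w=(j,i)$, on the other hand,

$$\int_Pf_w(\xi_\alpha)\,d\mu(\alpha)=g_w(P)-g_w(\emptyset)\le\frac1{n_j}+\frac{2\gamma_w}{\lambda_j}. \tag{3.10}$$

Let $\alpha,\alpha'$ be independent with law $\mu$. The functionals $\frac12(f_{j,\alpha_j}-f_{j,\alpha'_j})$, $j\in[k]$, are independent and symmetric, and they lie in the unit ball of $Y^*$. By (3.9), (3.10) and Lemma 2.3,

$$\frac34-\frac4k\sum_{j=1}^k\frac{\bar\gamma_j}{\lambda_j^2}\le\mathbb E_{\alpha,\alpha'}\Big[\frac1k\sum_{j=1}^k(f_{j,\alpha_j}-f_{j,\alpha'_j})(\xi_\alpha)\Big]\le2\beta_{Y^*}(k)\le\frac14.$$

This proves (3.7).

*Step 4: the law of large numbers in $Y$.* The points $b_w$ and $z_w$ are built from common labels, so they do not yet give a disjoint pair. Take an independent copy $(r'_{j,i})$ of all labels, and let $B'_{j,i}$ be the corresponding expressions. For $j\ge1$ put

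$$A_{j,i}=[B'_{j-1,1},\dots,B'_{j-1,n_{j-1}}]_{r_{j,i}}.$$

This expression keeps the last merging time of $B_{j,i}$ and renews everything below it. From now on, expectations are over all labels. Define

$$e_j=\max_{jq<l\le L}\mathbb E\Big\|\frac1{n_j}\sum_{i=1}^{n_j}\big(B_{j,i}(l)-B'_{j,i}(l)\big)\Big\|.$$

Lemma 2.3 gives $e_0\le\beta_Y(n_0)$. For $j\ge1$, the time $r_{j,i}$ is independent of the lower levels. Comparing values at that time, we get

$$\mathbb E\|B_{j,i}(l)-A_{j,i}(l)\|\le e_{j-1}\qquad(jq<l\le L).$$

Conditionally on the primed labels of lower levels, the vectors $A_{j,i}(l)-B'_{j,i}(l)$, $i\in[n_j]$, are independent and symmetric. They have norm at most one by Lemma 3.4(iii). Hence $e_j\le e_{j-1}+\beta_Y(n_j)$, and (3.4) gives

$$\mathbb E\|b_w-A_w(L)\|\le\lambda_j^2/32\qquad(w=(j,i)). \tag{3.11}$$

Next we represent $z_w$ without the label $r_w$. If $v\subset P_w$ is a block of level $j$, then $L$ is the only source in $E_v^{G\setminus P_w}$. This subexpression therefore has the same values as the source $L$, and we replace it by that source. After these replacements, merge at time $L$ all the expressions $E_{(a)}^{G\setminus P_w}$ with $a\in[n_k]$ and $G\in\mathcal G_j$. The result is an expression $Z_w$ with $Z_w(L)=z_w$.

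Apart from $L$, the expression $Z_w$ uses only unprimed labels other than $r_w$. The expression $A_w$ uses only $r_w$ and primed labels. Thus $A_w$ and $Z_w$ are disjoint unless two labels of the same level coincide. This has probability at most

$$\sum_{j=0}^k\frac{2n_j^2}{q}\le\frac{\lambda_1^2}{32}.$$

Taking expectations in (3.7), we find $w=(j,i)$ with $\mathbb E\gamma_w\ge\lambda_j^2/8$. For this $w$, (3.11) gives

$$\mathbb E\Big[\big(1-\|A_w(L)-Z_w(L)\|\big)\mathbf 1_{\{A_w,Z_w\text{ disjoint}\}}\Big]\ge\lambda_j^2\Big(\frac18-\frac1{32}-\frac1{32}\Big)\ge\eta.$$

So some choice of labels gives a disjoint pair satisfying (3.3). Let $\mathcal P$ be the set of all disjoint pairs $(A_w,Z_w)$, for all $w$ and all labels. It is finite and depends only on $Y$. □

Disjointness allows us to shift one expression in time while the other stays unchanged. This turns (3.3) into a bound on the displacement.

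**Lemma 3.6.** *Let $Y$ have nontrivial type. There are an integer $m_*$ and a number $\chi\in[3/4,1)$, depending only on $Y$, with the following property. For every $S$, every nonexpansive semigroup on a convex subset of $Y$, and every pass with parameters $(m_*,\tau)$ whose input satisfies (3.1),*

$$\mathbb E\|T(h)x^+-x^+\|^2\le\chi\Delta^2\qquad\text{for all } h\in S_\tau.$$

*Proof.* Take $L,\eta,\mathcal P$ from Lemma 3.5. Let $m=m_*$ be an even multiple of all arities that occur in $\mathcal P$. Choose it larger than $L$ plus the number of subexpressions of any pair in $\mathcal P$. Fix $h\in S_\tau$.

For $\omega=(s_1,\dots,s_m,t_1,\dots,t_m)\in S^{2m}$, put

$$\sigma_i=s_1+\dots+s_i,\qquad c_l=t_1+\dots+t_l.$$

Evaluate expressions with $u_i=T(\sigma_i)x$ and $T_l=T(t_l)$, and denote their values by $E_\omega(l)$. Then $E_\omega(l)=E_\omega\langle c_l\rangle$, where for a source $i$ and for $E=[E_1,\dots,E_\nu]_r$ we define

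$$i_\omega\langle c\rangle=T(c+\sigma_i)x,\qquad E_\omega\langle c\rangle=T(c-c_r)\Big(\frac1\nu\sum_a(E_a)_\omega\langle c_r\rangle\Big)\quad(c\ge c_r). \tag{3.12}$$

*Shifting a pair.* Given $(A,Z)\in\mathcal P$ and $\omega\in Q^{2m}$, define $\omega'$ through its partial sums. Replace $\sigma_i$ by $\sigma_i+h$ for each source $i$ in $A$, and $c_r$ by $c_r-h$ for each merging time $r$ in $A$. Leave all other partial sums unchanged. Each entry of $\omega$ changes by $0$, $h$ or $-h$, in a pattern that depends only on $A$. Thus $\omega\mapsto\omega'$ is a translation, and $\omega'\in S^{2m}$.

Induction in (3.12) shows that $E_{\omega'}\langle c\rangle=E_\omega\langle c+h\rangle$ for every subexpression $E$ of $A$. By disjointness, none of the partial sums used by $Z$ changes. In particular $c_L$ does not change. Therefore

$$A_{\omega'}(L)=T(h)A_\omega(L),\qquad Z_{\omega'}(L)=Z_\omega(L). \tag{3.13}$$

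*Choosing a pair.* Let $Q'=S\cap[2\tau,4d\tau)^d$. The sets $Q'$ and $Q'\pm h$ lie in $Q$, and the relative measure of $Q'$ in $Q$ is $(1-\frac1{2d})^d\ge\frac12$.

For every parameter vector in $(Q')^{2m}$, the points $u_i$ have mutual distances at most $\Delta$, by Lemma 3.3 with $h=0$. So some pair in $\mathcal P$ satisfies (3.3). Hence one fixed pair $(A,Z)$ satisfies (3.3) on a subset $W$ of $(Q')^{2m}$ of relative measure at least $1/|\mathcal P|$.

The preimage of $W$ under the translation associated with $A$ lies in $Q^{2m}$. By (3.13), with probability at least $4^{-m}/|\mathcal P|$ the times drawn in Step 1 satisfy

$$\|T(h)A_\omega(L)-Z_\omega(L)\|\le(1-\eta)\Delta. \tag{3.14}$$

*Computing the pair.* Assign position $i$ of the population to the source $i$, and distinct further positions to the other subexpressions of $A$ and $Z$. Consider the following choice of the indices $J$.

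- In round $r\le L$, the position of each subexpression $[E_1,\dots,E_\nu]_r$ draws the position of each argument $E_a$ exactly $m/\nu$ times.
- In round $L+1$, position $1$ draws the positions of $A$ and $Z$ exactly $m/2$ times each.
- In all other cases, a position draws only itself.

Such a choice has probability at least $m^{-m^3}$ and is independent of $\omega$. With it, the positions of $A$ and $Z$ hold $A_\omega(L)$ and $Z_\omega(L)$ after round $L$. By (3.2), $\|T(h)x^+-x^+\|$ is at most the mean of the four values of $R_L$ on these two positions. All four are at most $\Delta$, and one of them is the left side of (3.14).

Thus, with probability at least $\pi=4^{-m}m^{-m^3}/|\mathcal P|$,

$$\|T(h)x^+-x^+\|\le(1-\eta/4)\Delta.$$

The bound $\Delta$ always holds by Lemma 3.3. The assertion follows with $\chi=1-\pi\eta/4$. □

## 4. Convergence Analysis

Lemma 3.6 controls each $h$ separately and only in expectation, whereas (3.1) concerns all times at once. We close the recursion by working in a space of random vectors.

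**Theorem 4.1.** *Let $X$ be a real Banach space of nontrivial type. There is $\kappa\in(0,1)$, depending only on $X$, with the following property. For every $S$ as in Section 1, every nonexpansive semigroup on a convex set $C\subset X$, and every $x_0\in C$ with $D<\infty$, Algorithm 3.1 makes at most $8n$ evaluations and*

$$\big(\mathbb E\,\rho(x_n)^2\big)^{1/2}\le7\kappa^nD. \tag{4.1}$$

*Proof.* By Lemma 2.2(i), the space $Y=L^2([0,1];X)$ has nontrivial type. Take $m_*$ and $\chi$ from Lemma 3.6 for $Y$.

The elements of $Y$ with values in $C$ form a convex set, on which $\Gamma$ acts pointwise. Since

$$\|T(s)y-x_0\|\le\|y-x_0\|+D\qquad(y\in C),$$

this action is well defined, and its orbits are continuous by dominated convergence. It is therefore a nonexpansive semigroup.

Each $x_j$ is bounded and, for fixed indices $J$, depends continuously on finitely many random times. Realizing the random choices on $[0,1]$, we may regard $x_j$ as an element of $Y$. Put

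$$\Delta_j=\sup_{h\in S_{\tau_j}}\big(\mathbb E\|T(h)x_j-x_j\|^2\big)^{1/2}.$$

Then $\Delta_0\le D$. As an element of $Y$, the point $x_{j-1}$ satisfies (3.1) with parameters $(m_j,\tau_j)$ and $\Delta=\Delta_{j-1}$. The choices in iteration $j$ are independent of $x_{j-1}$. By Fubini's theorem and Lemmas 3.3 and 3.6, applied in $Y$,

$$\Delta_j\le\Delta_{j-1}\ \text{ for all } j,\qquad\Delta_j^2\le\chi\Delta_{j-1}^2\ \text{ if } m_j=m_*.$$

At least $\lfloor n2^{-m_*}\rfloor$ indices $j\le n$ have $m_j=m_*$. Define $\kappa$ by $\kappa^2=\chi^{2^{-m_*}}$. Since $\chi\ge3/4$,

$$\Delta_n^2\le\tfrac43\kappa^{2n}D^2. \tag{4.2}$$

It remains to bring the supremum over $h$ inside the expectation. For $x\in C$, $h\in S_1$ and $s\in S$,

$$\|T(h)x-x\|\le\|T(s)x-x\|+\|T(s+h)x-x\|.$$

Average over $s\in S\cap[0,d)^d$. Both $s$ and $s+h$ belong to $V=S\cap[0,d+1)^d$, and $(1+1/d)^d\le e$. Hence

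$$\rho(x)\le\frac{2e}{|V|}\int_V\|T(s)x-x\|\,ds.$$

Since $V\subset S_{\tau_n}$, Minkowski's inequality gives $(\mathbb E\rho(x_n)^2)^{1/2}\le2e\Delta_n$. Now (4.1) follows from (4.2) and $4e/\sqrt3<7$. □

**Corollary 4.2.** *Let $C$ be a nonempty bounded convex subset of a real Banach space of nontrivial type. If $U_1,\dots,U_d$ are commuting nonexpansive self-mappings of $C$, then*

$$\inf_{x\in C}\max_{i\le d}\|U_ix-x\|=0.$$

*Proof.* Apply Theorem 4.1 to $T(s)=U_1^{s_1}\cdots U_d^{s_d}$, $s\in\{0,1,\dots\}^d$. □

The existence of common approximate fixed points of commuting mappings is an old question; see Wiśnicki [19]. For closed $C$ in a reflexive space, exact common fixed points follow from the recent preprint [13] together with Bruck's theorem [4]. Corollary 4.2 uses neither result, and it also covers the nonreflexive spaces of nontrivial type.

We turn to the converse.

**Proposition 4.3.** *Let $X$ be infinite-dimensional, let $p=p_X$, and let $\theta\in(0,1)$. For every averaging method of cost $N$ with $S=[0,\infty)$, there are a linear nonexpansive semigroup on a finite-dimensional subspace of $X$ and a point $x_0$ with $D>0$ such that every possible output $y$ satisfies*

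$$\rho(y)\ge\theta\,2^{-N(1-1/p)}D.$$

*Proof.* For a linear semigroup, each evaluation at most doubles the number of orbit points involved. Hence the output has the form

$$y=\sum_{a=1}^Mc_aT(\sigma_a)x_0,\qquad M=2^N,\qquad\sum_ac_a=1.$$

Moreover, $\sum_a|c_a|\le\Theta$ and $0\le\sigma_a\le\Theta$, where $\Theta$ depends only on the method.

Let $\Lambda$ be a large integer, and put $\epsilon=\Lambda^{-2}$ and $b=\lceil\Lambda^{2/3}\rceil$. By Lemma 2.2(ii), we may identify a subspace of $X$ with $\mathbb R^\Lambda$ so that $\|\cdot\|_p\le\|\cdot\|\le(1+\epsilon)\|\cdot\|_p$. The cyclic shift $U$ has norm at most $1+\epsilon$. Therefore

$$T(s)=\exp\big(s\Lambda(U-(1+\epsilon)I)\big)=e^{-s/\Lambda}\,\mathbb E\,U^{\Pi_s}$$

is a nonexpansive semigroup. Here $\Pi_s$ is a Poisson variable with mean $\Lambda s$.

Let $x_0$ equal $b^{-1/p}$ on $b$ consecutive coordinates and vanish elsewhere. The vectors $T(s)x_0$ are nonnegative and have $\ell_p$ norm at most one. Thus $0<D\le(1+\epsilon)2^{1/p}$.

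For integers $l,l'$ we have $\|U^lx_0-U^{l'}x_0\|_p\le(2|l-l'|/b)^{1/p}$. Jensen's inequality gives

$$\|T(s)x_0-U^{\lfloor\Lambda s\rfloor}x_0\|_p\le\frac s\Lambda+\Big(\frac{2(\sqrt{\Lambda s}+1)}b\Big)^{1/p}. \tag{4.3}$$

The right side tends to zero as $\Lambda\to\infty$, uniformly for $s\le\Theta+1$.

Put $z=\sum_ac_aU^{\lfloor\Lambda\sigma_a\rfloor}x_0$. Its coordinates sum to $b^{1-1/p}$, and its support lies in $M$ arcs of length $b$. Hölder's inequality gives $\|z\|_p\ge M^{1/p-1}$.

The support of $z$ has at most $2M^2b$ differences modulo $\Lambda$, which is less than $\Lambda$ when $\Lambda$ is large. So there is $l\in[\Lambda]$ for which $U^lz$ and $z$ have disjoint supports. Taking $h=l/\Lambda$ and using (4.3), we obtain

$$\rho(y)\ge\|T(h)y-y\|_p\ge\|U^lz-z\|_p-o(1)\ge2^{1/p}M^{1/p-1}-o(1).$$

The error is uniform over all possible outputs. A sufficiently large $\Lambda$ proves the claim. □

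**Theorem 4.4.** *For a real Banach space $X$, the following are equivalent.*

(a) *$X$ has nontrivial type.*

(b) *There is $\kappa\in(0,1)$ such that Algorithm 3.1 satisfies (4.1) for all nonexpansive semigroups with bounded orbits on convex subsets of $X$.*

(c) *For some $\theta<1$, some averaging method guarantees $\mathbb E\rho\le\theta D$ for all one-parameter linear nonexpansive semigroups on finite-dimensional subspaces of $X$ and all starting points.*

*Suppose that these conditions hold and that $X$ is infinite-dimensional. Then the least cost of an averaging method that guarantees $\mathbb E\rho\le\varepsilon D$, for all one-parameter nonexpansive semigroups with bounded orbits, is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$. The implied constants depend on $X$.*

*Proof.* Theorem 4.1 shows that (a) implies (b). Choosing $n$ with $7\kappa^n<1$ shows that (b) implies (c). If (a) fails, then $X$ is infinite-dimensional and $p_X=1$, so Proposition 4.3 excludes (c).

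For the last statement, the upper bound is (4.1). The lower bound follows from Proposition 4.3, since $p_X\le2$. □

## 5. Examples

**Example 5.1.** The means (1.2) can fail in the spaces covered by Theorem 4.1, even when they are computed exactly. Let $X=\mathbb C\times\mathbb R$, regarded as a real space with norm $\max\{|z|,|v|\}$. Define

$$T(s)(z,v)=\big(e^{is}z,\ (1-e^{-s})|z|+e^{-s}v\big).$$

The semigroup law holds because $|z|$ is preserved. Each $T(s)$ is nonexpansive, since its second component is a convex combination of two 1-Lipschitz functions. The only common fixed point is $0$.

The orbit of $(1,1)$ is $(e^{is},1)$. Its means converge to $(0,1)$, and $\rho(0,1)=1-e^{-1}>0$. Theorem 4.1 nevertheless applies, because finite-dimensional spaces have type 2.

**Example 5.2.** Type is invariant under isomorphisms. Hence (4.1) holds for every equivalent norm on a Hilbert space or on $L^p$, $1<p<\infty$. It also holds in James's nonreflexive space of type 2 [10].

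In contrast, condition (c) of Theorem 4.4 fails in $L^1[0,1]$, $C[0,1]$ and $c_0$. It also fails in the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$. Reflexivity is therefore neither necessary nor sufficient for a uniform rate.

## 6. Conclusions

For averaging methods, problem (1.1) obeys a dichotomy. In a space of nontrivial type, one algorithm reduces the residual geometrically for all semigroups with bounded orbits, at a rate independent of the number of parameters. In every other space, the trivial bound $D$ cannot be improved in the worst case.

The result concerns the residual, not the distance to a fixed point. It counts evaluations, and the times at which they are made grow exponentially with $n$. The value of $\kappa$ given by the proof is extremely close to one, so we make no claim of practical efficiency. We have not determined the best value of $\kappa$ for a given space, nor whether Theorem 4.1 extends to noncommutative amenable semigroups.
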